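\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title[A direct proof of Berry-Esseen bounds for diversity indices]
{A direct proof of Berry-Esseen bounds for diversity indices and entropy on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Berry-Esseen bound of Yu and Miao for plug-in estimators of diversity indices on countable alphabets. It rests on one Stein identity, obtained by leaving out a single observation. It needs no Berry-Esseen theorem for sums, no concentration inequality and no smoothing, and it yields the square of the original bound. The same identity treats the plug-in, Miller-Madow and jackknife estimators of Shannon's entropy in one argument.
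\end{abstract}

\maketitle

\section{Introduction}
A diversity index measures how widely a probability distribution is spread over a set of unordered categories, such as species or words. The classical examples are due to Shannon \cite{Shannon} and Simpson \cite{Simpson}, and they were placed in parametric families by R\'enyi \cite{Renyi} and Hill \cite{Hill}. Up to a monotone transformation, each of these indices is a sum $\sum_i g(p_i)$, which is usually estimated by inserting the sample proportions.

On a countable alphabet, asymptotic normality of this plug-in estimator was proved by Grabchak and Zhang \cite{GZ} when $g'$ is H\"older continuous. For Shannon's entropy it was proved by Zhang and Zhang \cite{ZZ}, following Paninski \cite{P}, and Chen et al.\ \cite{CG} treated the Miller-Madow and jackknife corrections. Yu and Miao \cite{YM} recently gave rates in all these cases. Their main theorem \cite[Theorem 2.1]{YM} is deduced from four quoted lemmas. Two lemmas of \cite{GZ} linearize the estimator, the Berry-Esseen inequality of Chen and Shao \cite{CS01} handles the linear part, and a perturbation inequality removes the remainder at a threshold which is then optimized. The last step costs a square root.

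In this paper we approximate the law of the estimator directly. Since $g'$ is bounded, one observation can move the estimator only by a deterministic amount of order $1/n$. Thus the easiest case of Stein's method \cite{Stein}, that of a bounded coupling, applies to the nonlinear statistic itself. The resulting proof quotes no outside result, has no parameter to optimize, and does not lose the square root.

The tools are adapted from earlier work. The zero-bias distribution is due to Goldstein and Reinert \cite{GR}. Bounded zero-bias couplings were used by Goldstein \cite{G}, and the device of evaluating Stein's equation at the coupled variable is taken from \cite[Chapters 3 and 5]{CGS}. Our Lemma \ref{lem} is a bounded counterpart of the inequality of Chen and Shao \cite[Theorem 2.1]{CS07} for nonlinear statistics, whose proof combines \cite{CS01} with a randomized concentration inequality. The estimate of the Taylor remainder is that of \cite{GZ}, and we include its brief derivation.

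Section 2 states the bound for diversity indices and recovers the main theorem of \cite{YM}. Section 3 does the same for their three entropy theorems. The proofs are in Section 4, where the main theorem requires only Lemma \ref{lem} and the proof that follows it.

\section{Diversity Indices}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and write
$$
\Delta(W)=\sup_x|\pp(W\le x)-\Phi(x)|.
$$
We identify the alphabet with the positive integers. For each $n$, let $X_{1,n},\dots,X_{n,n}$ be independent with common distribution $\mathbf P_n=\{p_{n,i},i\ge1\}$, where zero masses are allowed. Given $g:[0,1]\to\rr$ with $\sum_i|g(p_{n,i})|<\infty$, the index and its plug-in estimator are
$$
\theta_n=\sum_i g(p_{n,i}),\qquad \hat\theta_n=\sum_i g(\hat p_{n,i}),
\qquad\text{where}\quad \hat p_{n,i}=\frac1n\sum_{k=1}^nI_{\{X_{k,n}=i\}}.
$$

\begin{thm}\label{main}
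Let $g$ be differentiable, with $|g'(x)-g'(y)|\le M|x-y|^\beta$ on $[0,1]$ for some $\beta\in(0,1]$. Suppose that
$$
\sigma_n^2:=\sum_i p_{n,i}\,g'(p_{n,i})^2-\Big(\sum_i p_{n,i}\,g'(p_{n,i})\Big)^2>0,
$$
and put
$$
r_n=\min\Big\{n^{1/2-\beta},\ n^{-\beta/2}\sum_i p_{n,i}^{(1+\beta)/2}\Big\},
$$
where the last series may diverge. Then
\begin{equation}\label{mainbound}
\Delta\Big(\frac{\sqrt n}{\sigma_n}(\hat\theta_n-\theta_n)\Big)\le\frac{15Mr_n}{\sigma_n}.
\end{equation}
\end{thm}

The main theorem of Yu and Miao is an immediate consequence.

\begin{cor}[{\cite[Theorem 2.1]{YM}}]\label{cor}
In the setting of Theorem \ref{main}, let $\gamma=\beta-1/2$ if $\beta>1/2$. If $\beta\le1/2$, let $\gamma=\beta/2$ and assume that $\sup_n\sum_ip_{n,i}^{(1+\beta)/2}<\infty$. Then, with $C$ independent of $n$,
$$
\Delta\Big(\frac{\sqrt n}{\sigma_n}(\hat\theta_n-\theta_n)\Big)\le\frac{C}{n^{\gamma/2}\sigma_n^{1/2}}.
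$$
\end{cor}

Indeed, in both cases \eqref{mainbound} gives $\Delta\le C/(n^\gamma\sigma_n)$, and $\Delta\le\Delta^{1/2}$ because $\Delta\le1$.

\begin{rem}
For a fixed distribution and a Lipschitz derivative, as with Simpson's index, Theorem \ref{main} gives the rate $n^{-1/2}$, while Corollary \ref{cor} gives $n^{-1/4}$.
\end{rem}

The next example shows that the order $1/(\sqrt n\,\sigma_n)$ obtained for $\beta=1$ cannot be improved in general.

\begin{exa}
As in \cite[Example 2.1]{YM}, take $g(x)=x^2$ and two letters with masses $(1\pm n^{-\lambda})/2$, where $0<\lambda<1/2$. Then $\sigma_n\sim n^{-\lambda}$, so $W=\sqrt n(\hat\theta_n-\theta_n)/\sigma_n$ satisfies $\Delta(W)=O(n^{\lambda-1/2})$. If $S$ is the standardized count of the more likely letter, expanding the squares gives
$$
W=S+\kappa S^2,\qquad \kappa=\tfrac12\sigma_nn^{2\lambda-1/2}\sim\tfrac12n^{\lambda-1/2}.
$$
The event $W\le1+\kappa$ forces $S\le1$, and $\Delta(S)=O(n^{-1/2})$ by Lemma \ref{lem} applied to $S$ itself. Hence
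$$
\Delta(W)\ge\Phi(1+\kappa)-\Phi(1)-O(n^{-1/2}),
$$
and the exact order is $n^{\lambda-1/2}$. (The exponent $1/2-\lambda/2$ printed in that example should read $1/4-\lambda/2$, which is what Corollary \ref{cor} gives.)
\end{exa}

\section{Shannon's entropy and its bias corrections}
The function $-x\ln x$ is not covered by Theorem \ref{main}. However, one observation moves the entropy estimators by only $O(n^{-1}\ln n)$, and this is enough for the same method.

Let $X_1,X_2,\dots$ be independent with a fixed distribution $\mathbf P=\{p_i\}$, and discard the letters of mass zero. Set
$$
L_i=\ln(1/p_i),\qquad H=\sum_ip_iL_i,\qquad \sigma^2=\Var(L_{X_1}).
$$
For $n\ge2$, let $Y_i$ be the count of the letter $i$ among $X_1,\dots,X_n$, let $\hat p_i=Y_i/n$, and let $\hat m$ be the number of nonzero counts. With $0\ln0=0$, the plug-in estimator is $\hat H_n=-\sum_i\hat p_i\ln\hat p_i$. The Miller-Madow \cite{MM} and jackknife \cite{Zahl} estimators are
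$$
\hat H_{MM}=\hat H_n+\frac{\hat m-1}{2n},\qquad
\hat H_{JK}=\frac1n\sum_{j=1}^n\big(n\hat H_n-(n-1)\hat H_n^{(j)}\big),
$$
where $\hat H_n^{(j)}$ is the plug-in estimator for the $n-1$ observations other than $X_j$.

\begin{thm}\label{ent}
Let $0<\delta<1/2$. Suppose that $\mathbf P$ is not uniform and that
\begin{equation}\label{tail}
\varepsilon_n:=\sum_i\min\{p_i(1+L_i),\,1/n\}=O(n^{-1/2-\delta}).
\end{equation}
Then $0<\sigma<\infty$, and each $T\in\{\hat H_n,\hat H_{MM},\hat H_{JK}\}$ satisfies
$$
\Delta\Big(\frac{\sqrt n}{\sigma}(T-H)\Big)\le Cn^{-\delta},
$$
where $C$ depends only on $\mathbf P$ and $\delta$.
\end{thm}

\begin{rem}
Theorems 3.1--3.3 of \cite{YM} assume that there are integers $K(n)\le n^{1/2-\delta}$ for which $\ln n\sum_{i\ge K(n)}p_i$ and $\sum_{i\ge K(n)}p_iL_i$ are $O(n^{-1/2-\delta})$. This implies \eqref{tail}, since
$$
\varepsilon_n\le\frac{K(n)}n+\sum_{i\ge K(n)}p_i(1+L_i).
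$$
Their bound is $Cn^{-\delta/2}$, with an additional term for the jackknife, so Theorem \ref{ent} contains all three results. Their moment condition and their extra summability condition for the jackknife need not be assumed.
\end{rem}

\begin{exa}
Let $p_i$ be proportional to $i^{-\lambda}$ with $\lambda>2$. Splitting the sum at $i=n^{1/\lambda}$ gives $\varepsilon_n=O(n^{1/\lambda-1}\ln n)$. Thus Theorem \ref{ent} applies for every $0<\delta<1/2-1/\lambda$.
\end{exa}

\section{Proofs of main results}
Both theorems come from the following lemma.

\begin{lem}\label{lem}
Let $X_1,\dots,X_n$ be independent and identically distributed. Let $\xi_k=\psi(X_k)$ have mean $0$ and variance $1/n$, and put $S=\sum_{k=1}^n\xi_k$. Let $W$ be an integrable symmetric function of $X_1,\dots,X_n$, and let $V$ be a function of $X_1,\dots,X_{n-1}$. If $|\xi_n|\le b$ and $|W-V|\le b$ for a constant $b$, then
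$$
\Delta(W)\le9b+2\,\ee|W-S|+2n\,\ee|\xi_n(W-V-\xi_n)|.
$$
\end{lem}

\begin{proof}
Fix $x$. The continuous function
$$
f(w)=\frac{\Phi(\min\{w,x\})\,\Phi(-\max\{w,x\})}{\phi(w)}
$$
satisfies $f'(w)-wf(w)=I_{\{w\le x\}}-\Phi(x)$ for $w\ne x$, by differentiation. Moreover,
$$
0\le f(w)\le\frac{\Phi(-|w|)}{\phi(w)}=\int_0^\infty e^{-|w|t-t^2/2}\,dt\le\min\{2,1/|w|\}.
$$
Hence $|f|\le2$ and $|f'|\le2$.

Write $\xi=\xi_n$. The function $h(t)=n\ee\xi I_{\{\xi>t\}}=-n\ee\xi I_{\{\xi\le t\}}$ is nonnegative. For Lipschitz $F$, Fubini's theorem gives
\begin{equation}\label{zero}
\int_{-b}^bF'(t)h(t)\,dt=n\ee\,\xi\big(F(\xi)-F(-b)\big)=n\ee\,\xi F(\xi).
\end{equation}
The choice $F(t)=t$ shows that $h$ is a probability density on $[-b,b]$. Let $\xi^*$ have this density, independently of the sample, and put $U=V+\xi^*$. Then $U$ has a density and $|U-W|\le2b$.

Since $V$ is independent of $\xi$, \eqref{zero} gives $\ee f'(U)=n\ee\,\xi f(V+\xi)$. By symmetry, $n\ee\,\xi f(W)=\ee Sf(W)$. Therefore
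\begin{align*}
\pp(U\le x)-\Phi(x)&=\ee f'(U)-\ee Uf(U)\\
&=n\ee\,\xi\big(f(V+\xi)-f(W)\big)\\
&\qquad+\ee S\big(f(W)-f(U)\big)+\ee(S-U)f(U).
\end{align*}
As $\ee|S|\le1$, the three terms are bounded in absolute value by
$$
2n\,\ee|\xi(W-V-\xi)|,\qquad 4b,\qquad 2\,\ee|W-S|+4b.
$$
Finally, $|U-W|\le2b$ and $\phi\le1/2$ give $\Delta(W)\le\Delta(U)+b$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
We drop the index $n$ from $p_{n,i}$, $\hat p_{n,i}$ and $X_{k,n}$. Convergence of $\sum_ig(p_i)$ forces $g(0)=0$. Neither side of \eqref{mainbound} changes if we subtract a multiple of $x$ from $g(x)$, or multiply $g$ and $M$ by a positive constant. So we may assume that $\sum_ip_ig'(p_i)=0$ and $\sigma_n=1$. Then $g'$ vanishes somewhere, and hence $|g'|\le M$.

We apply Lemma \ref{lem} with $b=M/\sqrt n$ and
$$
\xi_k=\frac{g'(p_{X_k})}{\sqrt n},\qquad W=\sqrt n(\hat\theta_n-\theta_n),\qquad
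V=\sqrt n\Big(\sum_ig(q_i)-\theta_n\Big),
$$
where $q_i=\frac1n\sum_{k<n}I_{\{X_k=i\}}$. On the event $X_n=i$,
$$
W-V=\frac1{\sqrt n}\int_0^1g'(q_i+t/n)\,dt,
$$
so $|W-V|\le b$. The variable $q_i$ is independent of $X_n$, and for $0\le t\le1$,
$$
\ee(q_i+t/n-p_i)^2=\frac{(n-1)p_i(1-p_i)+(t-p_i)^2}{n^2}\le\frac1n.
$$
The H\"older condition and Jensen's inequality now give $\ee(|W-V-\xi_n|\mid X_n)\le bn^{-\beta/2}$. Since $\ee|\xi_n|\le n^{-1/2}$,
$$
n\,\ee|\xi_n(W-V-\xi_n)|\le Mn^{-\beta/2}.
$$

Next let $u_i=\hat p_i-p_i$, so that $S=\sqrt n\sum_ig'(p_i)u_i$. By the mean value theorem, $|W-S|\le M\sqrt n\sum_i|u_i|^{1+\beta}$. As $\ee u_i^2\le p_i/n$ and $\ee|u_i|\le2p_i$, H\"older's inequality gives both
$$
\ee|u_i|^{1+\beta}\le(p_i/n)^{(1+\beta)/2}\quad\text{and}\quad
\ee|u_i|^{1+\beta}\le(\ee|u_i|)^{1-\beta}(\ee u_i^2)^\beta\le2p_in^{-\beta}.
$$
Summing over $i$, we get $\ee|W-S|\le2Mr_n$. Since $n^{-1/2}\le n^{-\beta/2}\le r_n$, Lemma \ref{lem} yields $\Delta(W)\le(9+4+2)Mr_n$.
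\end{proof}

This completes the proof of the main theorem and of Corollary \ref{cor}. The rest of the section concerns entropy.

\begin{proof}[{\bf Proof of Theorem \ref{ent}}]
It suffices to consider large $n$.

\emph{Step 1: a common form for the estimators.}
Put $J(0)=0$ and
$$
J(y)=\sum_{j\ge0}\frac{y^{-j}}{(j+1)(j+2)}\in\Big[\frac12,\ \frac12+\frac1{2y}\Big],\qquad y=1,2,\dots.
$$
Expanding $\ln(1-1/y)$ for $y\ge2$, and using $J(1)=1$, we find
$$
D(y):=y\ln y-(y-1)\ln(y-1)=\ln y+1-J(y)/y.
$$
Since $n\hat H_n=n\ln n-\sum_iY_i\ln Y_i$, the $j$th summand of $\hat H_{JK}$ is $D(n)-D(Y_{X_j})$. Averaging over $j$ shows that $\hat H_{JK}$ has the form
\begin{equation}\label{form}
T=\hat H_n+\frac1n\Big(\sum_ic(Y_i)-c(n)\Big)
\end{equation}
with $c=J$. The estimators $\hat H_n$ and $\hat H_{MM}$ have this form with $c=0$ and $c(y)=\frac12I_{\{y>0\}}$. In each case $c(0)=0$, $0\le c\le1$ and $|c(y)-c(y-1)|\le1/y$.

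\emph{Step 2: the linear statistic.}
At most $n\varepsilon_n=O(n^{1/2-\delta})$ letters have $p_i\ge1/n$. Grouping the letters according to $2^{-j}\le p_i<2^{1-j}$, we obtain
$$
B:=\sum_i\sqrt{p_i}\,(1+L_i)\le C\sum_{j\ge0}(1+j)2^{-j\delta}<\infty.
$$
In particular $H$ and $\sigma$ are finite, and $\sigma>0$ because $\mathbf P$ is not uniform.

Let $N=Y_{X_n}$. Given $X_n=i$, the variable $N-1$ is binomial with parameters $n-1$ and $p_i$, so $N$ has mean $m_i=1+(n-1)p_i\ge np_i$. Put
$$
\ell_i=\ln\frac n{m_i}\in[0,\ln n],\qquad d_i=L_i-\ell_i=\ln\frac{m_i}{np_i}.
$$
From $\ln(1+t)\le\min\{t,\sqrt t\}$ we get $0\le d_i\le\min\{L_i,(np_i)^{-1},(np_i)^{-1/2}\}$. Let $\mu$ and $s^2$ be the mean and variance of $\ell_{X_1}$. Then
$$
\eta:=H-\mu=\sum_ip_id_i\le\varepsilon_n,\qquad
|\sigma^2-s^2|\le2\sum_ip_iL_id_i+2H\eta\le\frac C{\sqrt n}.
$$
Since $|\Phi(ax)-\Phi(x)|\le|\ln a|$ for $a>0$, replacing $\sigma$ by $s$ changes $\Delta$ by $O(n^{-1/2})$. We may therefore assume that $s\ge\sigma/2$, and apply Lemma \ref{lem} with
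$$
W=\frac{\sqrt n}s(T-H),\qquad \xi_k=\frac{\ell_{X_k}-\mu}{s\sqrt n},\qquad b=\frac{2+\ln n}{s\sqrt n}.
$$

\emph{Step 3: the remainder.}
Let $R=\sum_i\hat p_i\ln(\hat p_i/p_i)$, which is nonnegative by Jensen's inequality. Then
$$
\frac s{\sqrt n}(W-S)=(T-\hat H_n)-R+\sum_i\hat p_id_i-\eta.
$$
Symmetry and Jensen's inequality give $\ee R=\ee\ln\big(N/(np_{X_n})\big)\le\sum_ip_id_i=\eta$. By \eqref{form},
$$
\ee|T-\hat H_n|\le\frac{\ee\hat m}n\le\sum_i\min\{p_i,1/n\}\le\varepsilon_n.
$$
Hence $\ee|W-S|\le4\sqrt n\,\varepsilon_n/s$.

\emph{Step 4: the last observation.}
Up to a constant, $nT$ equals $\sum_i(c(Y_i)-Y_i\ln Y_i)$. The last observation raises one count from $N-1$ to $N$, and so adds to this sum
$$
c(N)-c(N-1)-D(N)=-\ln N-1+\rho,\qquad\text{where }|\rho|\le2/N.
$$
Consequently
$$
V:=W-\frac{\ln(n/N)-\mu+\rho}{s\sqrt n}
$$
depends only on $X_1,\dots,X_{n-1}$, and both $|W-V|$ and $|\xi_n|$ are at most $b$. On the event $X_n=i$ we have $s\sqrt n\,(W-V-\xi_n)=\ln(m_i/N)+\rho$. Writing $\ee_i$ for expectation given this event,
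$$
\ee_i(N-m_i)^2\le np_i,\qquad \ee_i\frac1N=\int_0^1(1-p_i+p_it)^{n-1}dt\le\frac1{np_i}.
$$
The inequality $|\ln u|\le|u-1|/\sqrt u$ and the Cauchy-Schwarz inequality give
$$
\ee_i\Big|\ln\frac{m_i}N+\rho\Big|\le\ee_i\frac{|N-m_i|}{\sqrt{m_iN}}+\ee_i\frac2{\sqrt N}\le\frac3{\sqrt{np_i}}.
$$
Thus $n\,\ee|\xi_n(W-V-\xi_n)|\le3bB/s$, and Lemma \ref{lem} yields
\[
\Delta(W)\le C\Big(\frac{\ln n}{\sqrt n}+\sqrt n\,\varepsilon_n\Big)\le Cn^{-\delta}.\qedhere
\]
\end{proof}

\end{document}
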